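# Only Heavy Ball Has a Data-Independent Angular Update: The Limits of Spherical Motion Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

When a normalized network is trained by heavy-ball SGD with weight decay and its weight norm settles, the angle through which the weight turns in one step is fixed by the hyper-parameters. This is the central law of Spherical Motion Dynamics (Wan et al., 2020). Similar formulas have since been derived for other optimizers by modelling gradients as white noise. We determine how far the law itself extends among all optimizers built from finitely many linear, time-invariant buffers. Specifically, 1) we find, up to its endpoints, the exact interval of equilibrium angular updates of every such optimizer, and we realize each interior value on a fixed smooth loss; 2) we prove that the law holds for heavy ball and for no other optimizer in the class; 3) we compute the interval for Nesterov, quasi-hyperbolic and aggregated momentum; 4) we show that these methods already violate the law on one high-dimensional normalized neuron with i.i.d. Gaussian data. There the batch size alone changes the angular update, by a factor approaching 1.44 for Nesterov momentum 0.9, and by arbitrarily large factors in the quasi-hyperbolic family.

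## 1 Introduction and Background

A weight $w\in\mathbb R^d$ that feeds a normalization layer is *scale-invariant*: the loss satisfies $\mathcal L(kw)=\mathcal L(w)$ for all $k>0$. Differentiating in $k$ shows that every stochastic gradient $g_t$ obeys

$$\langle g_t,w_t\rangle=0. \tag{1}$$

Only the direction of $w$ affects the network. Wan et al. (2020) therefore measure a step by the *angular update* $\Delta_t=\angle(w_t,w_{t+1})$, and a gradient by the *unit gradient* $\tilde g_t=\|w_t\|g_t$.

**The angular law.** Consider heavy-ball SGD (Polyak, 1964) with learning rate $\eta$, weight decay (WD) $\lambda$ and momentum $\alpha$. Under a steadiness assumption on the unit gradients, Wan et al. show that the weight norm converges and that, to leading order in $\lambda\eta$,

$$\Delta_t\to\sqrt{\frac{2\lambda\eta}{1+\alpha}}. \tag{2}$$

The loss, the layer and the batch size are all absent from Eq. (2). This makes the formula useful, because the speed of rotation can be chosen before seeing any data.

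**Other optimizers.** Later work gives analogous formulas for AdamW, Lion, Muon and momentum with several timescales (Kosson et al., 2024; Wen et al., 2026; Graldi et al., 2026). These formulas also contain only hyper-parameters, but they assume that gradients at different steps are uncorrelated. Curvature alone creates such correlations. The derivations therefore leave open whether independence of the data belongs to the optimizer or to the noise model. We ask:

> *For which optimizers is the equilibrium angular update independent of the data, and how much can it vary for the others?*

We answer this for linear optimizers. Our contributions are:

- We associate an explicit interval with each optimizer. It contains the long-run average of $1-\cos\Delta_t$ in every equilibrium with bounded unit gradients. Each interior value occurs on a fixed smooth loss, with weight norm, unit gradient norm and angular update all converging at linear rate.
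- We prove that heavy ball is the only linear optimizer with a data-independent angular update. Thus the scope of Eq. (2) cannot be enlarged within this class, whatever formula is put on its right side.
- For sums of momentum buffers we compute the interval. As $\lambda\eta\to0$, the ratio of its endpoints tends to the arithmetic mean of the buffers' memory lengths divided by their harmonic mean.
- For the same methods we prove convergence to equilibrium on a single Gaussian task in the high-dimensional limit, and we compute how the angular update depends on the batch size.

## 2 Related Work

**Equilibrium with one momentum buffer.** Van Laarhoven (2017) and Chiley et al. (2019) describe the balance between WD and gradient noise. Li & Arora (2020) show for heavy ball that the time averages of $\|w_{t+1}-w_t\|^2$ and $\|w_t\|^2$ have ratio $2\lambda\eta/(1+\alpha)$ when they exist. Kunin et al. (2021) recover the angular speed in a continuous model. Itin (2026) gives an exact stationary balance for decoupled WD, and a self-consistent equation for the radius in a harmonic approximation. Our Theorem 2(a) is a pointwise form of these known balances. The new statement is its converse.

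**Equilibrium with general memory.** The closest work is Graldi et al. (2026). They express the stationary relative update through the autocorrelation of the updates, and evaluate it for general memory kernels when the inputs are uncorrelated, possibly around a constant mean. This extends the random-walk calculations of Kosson et al. (2024) and Wen et al. (2026). Our constant $\kappa_0$ is the coupled-WD counterpart of their white-noise value. We impose no model on the correlations and determine which values Eq. (1) permits. To our knowledge, neither this range nor the characterization of heavy ball was known.

**Optimizers as linear systems.** We use the state-space description of Lessard et al. (2016); see also Yarotsky & Velikanov (2024). The role of the momentum filter at $z=-1$ in stability is well known (e.g. Lee & Lee, 2026). The use of roots-of-unity cycles and circulant Gram matrices to build counterexamples comes from Goujaud et al. (2023), who study convex problems. Here a cycle must also satisfy Eq. (1) and be reached from the optimizer's own initialization.

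## 3 Preliminary on Linear Optimizers

**Definition 1 (Linear optimizer).** A linear optimizer keeps $n$ vectors as the rows of $X_t\in\mathbb R^{n\times d}$ and iterates

$$X_{t+1}=AX_t-b\,g_t^\top,\qquad w_t=X_t^\top c,\qquad X_0=a\,w_0^\top .$$

Here $A\in\mathbb R^{n\times n}$ includes the WD, and $a,b,c\in\mathbb R^n$ satisfy $c^\top a=1$. Put

$$h_k=c^\top A^{k-1}b,\qquad H(z)=\sum_{k\ge1}h_kz^{-k},\qquad K=1/H .$$

We require that $A$ has spectral radius below one, that $h_1>0$, and that $H(1)>0$.

The three requirements say that weights decay in the absence of gradients, that the newest gradient is used, and that a constant gradient moves the weight downhill. The function $H$ is rational, and

$$w_t=(c^\top A^ta)\,w_0-\sum_{k=1}^t h_kg_{t-k}. \tag{3}$$

We call the optimizer *heavy ball* if, for some $\eta,\lambda>0$ and $|\alpha|<1$,

$$\eta K(z)=z-(1+\alpha-\lambda\eta)+\alpha z^{-1}. \tag{4}$$

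This includes plain SGD. After a change of parameters it also includes one-buffer momentum with decoupled WD.

**Definition 2 (Equilibrium).** A *run* is a trajectory with $w_t\neq0$ and $g_t=\nabla\mathcal L_t(w_t)$, for any differentiable scale-invariant losses $\mathcal L_t$. It *reaches equilibrium* if $\|w_t\|$ has a finite positive limit. A run *on a fixed smooth loss* uses a single scale-invariant $\mathcal L\in C^\infty(\mathbb R^d\setminus\{0\})$ at every step.

The following picture guides the results. To make a planar component of the weight rotate as $e^{i\omega t}$, the gradient must be $-K(e^{i\omega})e^{i\omega t}$. Its radial part is $-R(\omega)$, where

$$R(\omega)=\operatorname{Re}K(e^{i\omega}).$$

A weight can mix several frequencies, provided that their radial parts cancel. This suggests the next definition.

**Definition 3 (Angular range).** Let $\mathcal C\subset\mathbb R^2$ be the convex hull of the points $(1-\cos\omega,\,R(\omega))$ with $H(e^{i\omega})\ne0$. The *angular range* is the interval

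$$J=\{y:(y,0)\in\mathcal C\}.$$

## 4 Main Results

We begin by showing that $J$ describes the possible equilibria. Recall that $1-\cos\Delta\approx\Delta^2/2$ for small angles. All proofs are in Appendix A.

**Theorem 1 (Exact range of the angular update).** *For every linear optimizer, $J$ is nonempty and the following hold.*

*(a) If a run reaches equilibrium and has bounded unit gradients, then every limit point of $\frac1T\sum_{t<T}(1-\cos\Delta_t)$ lies in $J$.*

*(b) For every $y$ in the relative interior of $J$, there is a run on a fixed smooth loss, in dimension at most $3n+6$, along which $\|w_t\|\to1$, $\|\tilde g_t\|$ tends to a positive constant, and $1-\cos\Delta_t\to y$. All three converge at linear rate.*

Next we decide when the data have no influence.

**Theorem 2 (Only heavy ball has an angular law).**

*(a) For heavy ball, every run that reaches equilibrium satisfies $1-\cos\Delta_t\to\lambda\eta/(1+\alpha)$.*

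*(b) Suppose a linear optimizer admits a number $\Delta^*$ such that $\Delta_t\to\Delta^*$ along every run on a fixed smooth loss, in any dimension, that reaches equilibrium. Then the optimizer is heavy ball.*

*(c) If a linear optimizer is not heavy ball and $H$ has no zero on the unit circle, then $J$ has positive length.*

**Remark 1.** In case (c), Theorem 1(b) shows that neither time averaging nor convergence of the unit gradient norm restores the law. Adding two of its losses, acting on separate weights, gives a model whose two layers rotate forever at different speeds under the same hyper-parameters.

**Remark 2.** The condition on zeros in (c) is needed. Feed the heavy-ball buffer the sum of the last two values of $g_t+\lambda w_t$, with $0\le\alpha<1-\lambda\eta$. Then $\eta K=\lambda\eta+(z-1)(z-\alpha)/(z+1)$, so $\eta R=\lambda\eta-(1-\cos\omega)$ and $J=\{\lambda\eta\}$. This method obeys an angular law on time average. By (b), it does not obey one step by step.

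We now specialize to *multi-buffer momentum*,

$$v^i_t=\alpha_iv^i_{t-1}+g_t+\lambda w_t,\qquad w_{t+1}=w_t-\eta\sum_{i=1}^pq_iv_t^i,\qquad v^i_{-1}=0, \tag{5}$$

with $q_i>0$ and distinct $\alpha_i\in[0,1)$. Heavy ball is the case $p=1$. Write

$$\varepsilon=\lambda\eta,\qquad M(z)=\sum_i\frac{q_iz}{z-\alpha_i},\qquad F(z)=\frac{z-1}{M(z)},$$

and define $\varphi$ on $[0,2]$ by $\varphi(1-\cos\omega)=-\operatorname{Re}F(e^{i\omega})$. Three constants will appear:

$$\kappa_-=\frac{M(1)^2}{\sum_i q_i\frac{1+\alpha_i}{(1-\alpha_i)^2}},\qquad
\kappa_0=\frac1{M(1)}\sum_{i,j}\frac{q_iq_j}{1-\alpha_i\alpha_j},\qquad
\kappa_+=\sum_i\frac{q_i}{1+\alpha_i}.$$

For $p=1$ and $q_1=1$, all three equal $1/(1+\alpha)$.

**Theorem 3 (Angular range of multi-buffer momentum).** *Let $0<\varepsilon<2/\kappa_+$. Then Eq. (5) is a linear optimizer, and*

$$J=[\,y_\varepsilon,\ \kappa_+\varepsilon\,],$$

*where $y_\varepsilon$ is the unique solution of $\varphi(y)=\varepsilon$. This interval has positive length whenever $p\ge2$. Moreover $y_\varepsilon\ge\kappa_-\varepsilon$, and $y_\varepsilon=\kappa_-\varepsilon+O(\varepsilon^2)$ as $\varepsilon\to0$.*

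**Remark 3.** Give buffer $i$ the memory length $\tau_i=(1+\alpha_i)/(1-\alpha_i)$ and the probability $\pi_i=q_i/((1-\alpha_i)M(1))$. Then

$$\frac{\kappa_+}{\kappa_-}=\Big(\sum_i\pi_i\tau_i\Big)\Big(\sum_i\frac{\pi_i}{\tau_i}\Big).$$

The spread of the memory lengths therefore measures how much influence the data can have.

The losses in Theorem 1(b) are constructed for the purpose, and we do not claim that their limiting orbits attract nearby runs. Our last theorem exhibits the failure at attracting equilibria of an ordinary task. Fix a unit vector $e$ and let

$$\mathcal L(x;w)=\tfrac12\Big\|x-\frac{w}{\|w\|}\Big\|^2,\qquad x\sim\mathcal N(e,I_d/d). \tag{6}$$

Each step averages this loss over $B$ fresh samples. For $0<s<2/\kappa_+$ put

$$\gamma_j(s)=\frac1{2\pi}\int_0^{2\pi}\frac{\cos j\omega}{|F(e^{i\omega})+s|^2}\,d\omega,\qquad \Psi(s)=s^3\gamma_0(s).$$

For $\theta>0$ let $s_\theta$ be the smallest solution of $\Psi(s)=\theta$, which exists by Lemma 4, and set

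$$\kappa(\theta)=\frac{\gamma_0(s_\theta)-\gamma_1(s_\theta)}{s_\theta\,\gamma_0(s_\theta)}.$$

**Theorem 4 (The batch size changes the angular update).** *Fix the $q_i$ and $\alpha_i$. For all but finitely many $\theta>0$ and every $r_0\ge s_\theta^{-1/2}$, the following holds for all sufficiently large $B$. Run Eq. (5) on the task (6), with $\lambda\eta=\theta/B$ and $w_0=\sqrt\eta\,r_0e$.*

*For each $t$, the quantities $\|w_t\|$, $\|\tilde g_t\|$ and $\Delta_t$ converge in probability to constants as $d\to\infty$. As $t\to\infty$, these constants converge at linear rate to positive limits. The limiting angular update satisfies*

$$1-\cos\Delta_\infty=\lambda\eta\,\big(\kappa(\theta)+O(\lambda\eta)\big),$$

*where the implied constant may depend on $\theta$. Finally, $\kappa(\theta)\to\kappa_0$ as $\theta\to0$, and $\kappa(\theta)\to\kappa_+$ as $\theta\to\infty$. If $p\ge2$, then $\kappa_0<\kappa_+$.*

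**Remark 4.** Apply the theorem to a small $\theta$ and to a large integer multiple of it. This gives two runs that differ only in batch size, whose angular updates have ratio arbitrarily close to $\sqrt{\kappa_+/\kappa_0}$. The white-noise prediction is the small-batch end. Large batches approach the largest value that Theorem 3 allows on any loss.

## 5 Examples

The numbers in this section are evaluations of the formulas above. No training experiments were run.

### 5.1 Common Momentum Methods

Nesterov momentum, in the form of Sutskever et al. (2013), has pairs $(\alpha_i,q_i)=(0,1),(\alpha,\alpha)$. Quasi-hyperbolic momentum (QHM; Ma & Yarats, 2019) has $(0,1-\nu),(\beta,\nu(1-\beta))$. Aggregated momentum (AggMo; Lucas et al., 2019) has $q_i=1/p$.

The last two columns give ratios of angular updates as $\lambda\eta\to0$. The first of them ranges over all losses. The second compares large and small batches on the task (6).

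| Method | $\kappa_-$ | $\kappa_0$ | $\kappa_+$ | $\sqrt{\kappa_+/\kappa_-}$ | $\sqrt{\kappa_+/\kappa_0}$ |
|---|---|---|---|---|---|
| Heavy ball, $\alpha=0.9$ | 0.526 | 0.526 | 0.526 | 1 | 1 |
| Nesterov, $\alpha=0.9$ | 0.581 | 0.706 | 1.474 | 1.59 | 1.44 |
| AggMo, $(0,0.9,0.99)$ | 0.204 | 0.237 | 0.676 | 1.82 | 1.69 |
| QHM, $\nu=0.7$, $\beta=0.999$ | 0.000714 | 0.0907 | 0.300 | 20.5 | 1.82 |

For Nesterov momentum, $\kappa_+/\kappa_-=1+4\alpha^3/(1+\alpha)$, which is less than 3. For QHM, $\kappa_+/\kappa_0\to1/(1-\nu)$ as $\beta\to1$. Hence the effect of the batch size is unbounded already among methods with $p=2$.

### 5.2 Batch Size under Nesterov Momentum

For Nesterov momentum, $1/(F+s)$ is a second-order filter. With $D(s)=1+\alpha+\alpha(1+2\alpha)s$, its autocovariances give the parametrization

$$B\lambda\eta=\frac{s^2D(s)}{(1-\alpha+\alpha s)\,(2+2\alpha-(1+2\alpha)s)},\qquad
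\kappa=1+\alpha-\frac{\alpha^2(1+2\alpha)}{D(s)}.$$

Both expressions increase with $s$, so the angular update grows with the batch size. At $\alpha=0.9$, the values $B\lambda\eta=0.00047,\ 0.032,\ 0.60,\ 4.4$ give $\kappa=0.72,\ 0.85,\ 1.18,\ 1.39$. Under heavy ball, $\kappa=0.526$ throughout.

## 6 Conclusion

Among linear optimizers, the angular law of Spherical Motion Dynamics characterizes heavy ball. For Nesterov momentum and other sums of buffers, the best statement valid for all data is an interval, which we have computed. Its upper end is approached on a Gaussian task by increasing the batch size. Our results concern constant hyper-parameters and linear updates. They do not cover Adam or Muon, or methods that prescribe the angle by normalizing the step.

## A Proof of Theorems

### A.1 Proof of Theorem 1

A *cycle* is an $N$-periodic sequence $(\bar w_t,\bar g_t)_{t\in\mathbb Z}$ of pairs in $\mathbb R^m$ such that $\bar w_0,\dots,\bar w_{N-1}$ are distinct unit vectors and

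$$\langle\bar g_t,\bar w_t\rangle=0,\qquad \bar w_t=-\sum_{k\ge1}h_k\bar g_{t-k}. \tag{7}$$

**Lemma 1.** *For every cycle there is a run on a fixed smooth loss in $\mathbb R^{m+3n}\supset\mathbb R^m$ such that $g_t=\bar g_t$ for $t\ge2n$, and $w_t-\bar w_t\to0$ at linear rate.*

*Proof.* We construct the gradients first and then a loss that produces them.

*Step 1: reaching the cycle.* The matrices $\bar X_t=-\sum_{k\ge1}A^{k-1}b\,\bar g_{t-k}^\top$ follow the optimizer's recursion and have output $\bar w_t$. By Cayley–Hamilton, there are $g^\circ_0,\dots,g^\circ_{n-1}\in\mathbb R^m$ with

$$\bar X_n=-\sum_{k=1}^nA^{k-1}b\,(g^\circ_{n-k})^\top .$$

Put $g_t^\circ=\bar g_t$ for $t\ge n$, and $w_t^\circ=-\sum_{k=1}^th_kg^\circ_{t-k}$. Then $w^\circ_0=0$, and $w_t^\circ=\bar w_t$ for $t\ge n$. The defect $\delta_t=\langle g^\circ_t,w^\circ_t\rangle$ therefore vanishes unless $1\le t\le n-1$.

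*Step 2: restoring orthogonality.* Take orthonormal vectors $f_*,f_1,\dots,f_{n-1},f'_0,\dots,f'_{2n-1}$ orthogonal to $\mathbb R^m$. Read $f_j$ and $f'_j$ as zero for all other indices. Set

$$w_0=f_*,\qquad g_t=g_t^\circ+f_{t+1}+\frac{\delta_t}{h_1}f_t+f'_t,$$

and define $w_t$ by Eq. (3). The projection of $w_t$ onto $\mathbb R^m$ is $w_t^\circ$.

The vectors $f_{t+1}$ and $f_t'$ do not occur in any gradient before $g_t$, so they are orthogonal to $w_t$. Also $\langle f_t,w_t\rangle=-h_1$ for $1\le t\le n-1$. Hence $\langle g_t,w_t\rangle=0$ for every $t$.

For $t\ge2n$ we have $g_t=\bar g_t$, and $w_t-\bar w_t$ is orthogonal to $\mathbb R^m$ and decays geometrically. For $s<2n$, the vector $w_s$ has a nonzero component along $f_*$ or $f'_{s-1}$. Thus no iterate is zero, and none of the first $2n$ iterates lies in $\mathbb R^m$.

*Step 3: early directions do not recur.* Suppose $w_t=\rho w_s$ with $\rho>0$, $s<2n$ and $t>s$. Put $h_k=0$ for $k\le0$. The $f'_j$ coordinates give

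$$h_{t-j}=\rho\,h_{s-j}\qquad(0\le j<2n).$$

By Cayley–Hamilton, a sequence $(c^\top A^{k-1}b')_{k\ge1}$ with $n$ consecutive zeros vanishes from then on.

If $s\ge n$, the projections onto $\mathbb R^m$ are unit vectors, so $\rho=1$. Then $h_{k+t-s}=h_k$ for $1\le k\le n$, and hence for all $k\ge1$. This contradicts $h_1>0$ and $h_k\to0$.

If $s<n$, taking $j=s,\dots,s+n-1$ gives $h_{t-s}=\dots=h_{t-s-n+1}=0$. Since $h_1>0$, this forces $t-s>n$, and then $h_k=0$ for all $k>t-s-n$. For $s\ge1$, the index $j=s-1$ now gives $0=\rho h_1$. For $s=0$, we have $w^\circ_t\ne0=w_0^\circ$. Both are contradictions.

*Step 4: the loss.* On the unit sphere consider the singletons $\{w_s/\|w_s\|\}$ for $s<2n$, and the compact sets

$$S_j=\{\bar w_j\}\cup\{w_t/\|w_t\|:\ t\ge2n,\ t\equiv j \bmod N\},\qquad 0\le j<N.$$

Every point of $S_j$ projects to a positive multiple of $\bar w_j$. Together with Steps 2 and 3, this shows that all these sets are pairwise disjoint.

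For $v\neq0$ and $g\perp v$, the function

$$\ell_{v,g}(w)=\|v\|^2\,\frac{\langle g,w\rangle}{\langle v,w\rangle}$$

is smooth and scale-invariant on $\{\langle v,w\rangle>0\}$. Its gradient equals $g$ whenever $w-v$ is orthogonal to both $v$ and $g$.

Assign $\ell_{w_s,g_s}$ to the $s$-th singleton and $\ell_{\bar w_j,\bar g_j}$ to $S_j$. Multiply each function by a smooth cutoff in $w/\|w\|$ that equals one near its set. Choose the supports to be disjoint and inside the respective half-spaces. The sum $\mathcal L$ is smooth and scale-invariant, and $\nabla\mathcal L(w_t)=g_t$ for all $t$. ∎

**Lemma 2.** *The horizontal axis meets the relative interior of $\mathcal C$. If $J$ is a single point $y_*$, then $0<y_*<2$ and $R(\omega)=\rho\,(y_*-1+\cos\omega)$ for some $\rho\ne0$.*

*Proof.* The function $\operatorname{Re}H(e^{i\omega})=\sum_{k\ge1}h_k\cos k\omega$ has mean zero and is not identically zero. So $R=\operatorname{Re}H/|H|^2$ takes both signs. The relative interior of $\mathcal C$ is convex and dense in $\mathcal C$, so it meets the axis.

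If $J$ is a point, $\mathcal C$ therefore has no interior and lies in a line. That line is not vertical because $\cos\omega$ varies. The sign change of $R$ gives $\rho\ne0$ and $0<y_*<2$. ∎

*Proof of Theorem 1.* Lemma 2 shows that $J\neq\emptyset$.

(a) Let $\|w_t\|\to r>0$. The gradients $g_t$ are then bounded. Put $\hat g_T(\omega)=\sum_{t<T}g_te^{-it\omega}$.

Consider the sequence with Fourier transform $-H(e^{i\omega})\hat g_T(\omega)$. By Eq. (3), it differs from $w_t$ by a geometrically decaying term for $t\le T$. After time $T$ it decays geometrically in $t-T$, uniformly in $T$. For the measure $d\nu_T=\|\hat g_T\|^2d\omega/(2\pi Tr^2)$, Parseval's identity and Eq. (1) thus give

$$\int|H|^2d\nu_T=1+o(1),\qquad \int\operatorname{Re}H\,d\nu_T=o(1),$$

$$\int(1-\cos\omega)|H|^2d\nu_T=\frac1T\sum_{t<T}(1-\cos\Delta_t)+o(1).$$

The measures $\nu_T$ have bounded mass. Along a subsequence on which the last average tends to $y$, pass to a weak limit $\nu$. Then $\mu=|H|^2\nu$ is a probability measure with no mass at the zeros of $H$. The function $R$ is $\mu$-integrable, with $\int R\,d\mu=\int\operatorname{Re}H\,d\nu=0$. Also $\int(1-\cos\omega)\,d\mu=y$.

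The mean of an integrable random vector in $\mathbb R^2$ lies in the convex hull of its values. Hence $(y,0)\in\mathcal C$.

(b) We use two standard facts (Rockafellar, 1970, §6). If a line meets the relative interior of a convex set, then intersecting with the line commutes with taking relative interiors. Convex sets with the same closure have the same relative interior.

By the first fact and Lemma 2, $(y,0)$ is in the relative interior of $\mathcal C$. By the second, it is a convex combination of points $(1-\cos\omega_j,R(\omega_j))$ with $\omega_j\in2\pi\mathbb Q$. Carathéodory's theorem lets us use at most three such points, with weights $\mu_j>0$. In $\mathbb C^3=\mathbb R^6$ set

$$\bar w_t=\big(\sqrt{\mu_j}\,e^{i\omega_jt}\big)_j,\qquad
\bar g_t=-\big(K(e^{i\omega_j})\sqrt{\mu_j}\,e^{i\omega_jt}\big)_j .$$

The $\bar w_t$ form a periodic orbit of a rotation, so they are distinct within a minimal period. Eq. (7) holds because $\sum_j\mu_jR(\omega_j)=0$ and $HK=1$. Moreover $\|\bar g_t\|$ is a positive constant and $\langle\bar w_t,\bar w_{t+1}\rangle=1-y$. Lemma 1 completes the proof. ∎

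### A.2 Proof of Theorem 2

(a) Eqs. (3) and (4) give

$$w_{t+1}+\alpha w_{t-1}=(1+\alpha-\lambda\eta)w_t-\eta g_t+o(1).$$

Let $\|w_t\|\to r>0$, and put $P_t=\langle w_{t+1},w_t\rangle$. Taking the inner product with $w_t$ and using Eq. (1), we get $P_t+\alpha P_{t-1}\to(1+\alpha-\lambda\eta)r^2$. Since $|\alpha|<1$, it follows that $P_t/r^2\to1-\lambda\eta/(1+\alpha)$.

For (b) and (c), note that an optimizer is heavy ball as soon as

$$K(z)=k_{-1}z+k_0+k_1z^{-1}. \tag{8}$$

Indeed, Eq. (4) then holds with $\eta=1/k_{-1}=h_1>0$, $\lambda=K(1)>0$ and $\alpha=\eta k_1$. If $\alpha\ne0$, it is the product of the two poles of $H$, so $|\alpha|<1$.

(b) By Theorem 1(b), $J$ is a single point $y_*$. So $R$ is affine in $\cos\omega$, by Lemma 2.

Choose a prime $N>n+3$ so large that no $N$-th root of unity is a zero of $H$, and that the numbers $1-\cos\omega_l$, with $\omega_l=2\pi l/N$, fall on both sides of $y_*$. The first condition can be met because $H$ has finitely many zeros and $H(1)\ne0$. All indices below are taken modulo $N$.

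Define real numbers $k_j$ by $K(z)=\sum_jk_jz^{-j}$ for $z^N=1$. Since $R$ is affine in $\cos\omega$,

$$k_j+k_{-j}=0\qquad(j\ne0,\pm1). \tag{9}$$

Let $\Gamma$ be any positive definite $N\times N$ matrix with unit diagonal such that

$$\Lambda_t(\Gamma):=\sum_sk_{t-s}\Gamma_{ts}=0\qquad\text{for all }t.$$

Choose vectors $\bar w_t$ with Gram matrix $\Gamma$, and put $\bar g_t=-\sum_sk_{t-s}\bar w_s$. The first part of Eq. (7) is the condition $\Lambda_t(\Gamma)=0$. The second follows by the discrete Fourier transform. So this is a cycle, and Lemma 1 and the hypothesis force $\Gamma_{01}=\cos\Delta^*$.

Such matrices exist. Take strictly positive probabilities $\mu_l=\mu_{-l}$ with $\sum_l\mu_l(1-\cos\omega_l)=y_*$, and set $\Gamma_{ts}=\sum_l\mu_l\cos(\omega_l(t-s))$. Its eigenvalues are $N\mu_l>0$, and $\Lambda_t(\Gamma)=\sum_l\mu_lR(\omega_l)=0$.

Now let $E$ be symmetric with zero diagonal and $\Lambda_t(E)=0$ for all $t$. For small $\delta$, the matrix $\Gamma+\delta E$ has the same properties as $\Gamma$. Hence $E_{01}=0$. On symmetric matrices with zero diagonal, the functional $E\mapsto E_{01}$ is therefore a linear combination $\sum_tu_t\Lambda_t$. Comparing coefficients gives, for $s\ne t$,

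$$u_tk_{t-s}+u_sk_{s-t}=\begin{cases}1,&\{s,t\}=\{0,1\},\\0,&\text{otherwise.}\end{cases} \tag{10}$$

Suppose $k_j\ne0$ for some $j\ne0,\pm1$. Eqs. (9) and (10) give $u_t=u_{t-j}$ for all $t$. As $N$ is prime, $u$ is constant. Then the left side of Eq. (10) is the same for $\{0,1\}$ and $\{1,2\}$, a contradiction.

So Eq. (8) holds at all $N$-th roots of unity. After clearing denominators it is a polynomial equation of degree at most $n+1<N$. It therefore holds identically.

(c) Suppose $J$ is a point and $H$ has no zero on the circle. By Lemma 2, the closed curve $K(e^{i\omega})$, which avoids the origin, lies in the closed right half-plane on one arc and in the closed left half-plane on the complementary arc. Its argument changes by at most $\pi$ on each arc, so its winding number is at most one.

By the argument principle, this winding number counts the zeros of $H$ in $|z|>1$, including the simple zero at infinity. There are thus no others. Hence $K=k_{-1}z+\sum_{j\ge0}k_jz^{-j}$ converges on the circle, and

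$$R(\omega)=k_0+(k_{-1}+k_1)\cos\omega+\sum_{j\ge2}k_j\cos j\omega .$$

Since $R$ is affine in $\cos\omega$, we get $k_j=0$ for $j\ge2$. This is Eq. (8). ∎

### A.3 Proof of Theorem 3

Replacing $w$ by $w/\sqrt\eta$ and $v^i$ by $\sqrt\eta\,v^i$ reduces Eq. (5) to $\eta=1$ and $\lambda=\varepsilon$. This changes neither the angles nor $J$. We use this normalization from now on.

Take the state $(w_t,v^1_{t-1},\dots,v^p_{t-1})$, so that $a=c=(1,0,\dots,0)^\top$. Without WD, the state matrix $A_0$ is triangular with diagonal $1,\alpha_1,\dots,\alpha_p$. It satisfies $A_0a=a$ and $c^\top(z-A_0)^{-1}b=1/F(z)$. With WD equal to $s$, the state matrix is $A_s=A_0-s\,bc^\top$, and

$$c^\top(z-A_s)^{-1}b=\frac1{F(z)+s},\qquad
\det(z-A_s)=\big(z-1+sM(z)\big)\prod_i(z-\alpha_i). \tag{11}$$

**Lemma 3.** *Let $s_+=2/\kappa_+$. On the unit circle $F$ is finite, and it is real only at $F(1)=0$ and $F(-1)=-s_+$. For $0<s<s_+$, the matrix $A_s$ has spectral radius below one.*

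*Proof.* Each term of $M$ has positive real part on the circle, so $F$ is finite there. We have $1/F=\sum_iq_i/F_i$, where $F_i=z-1-\alpha_i+\alpha_i/z$. The imaginary parts $\operatorname{Im}F_i=(1-\alpha_i)\sin\omega$ all have the same sign, so $F$ is not real for $z\neq\pm1$. Also $M(-1)=\kappa_+$.

By Eq. (11), no eigenvalue of $A_s$ lies on the circle for $0<s<s_+$. For small $s>0$, the eigenvalues are near the $\alpha_i$ and at $z_s=1-sM(1)+O(s^2)$. They are inside the circle, and by continuity they remain there. ∎

*Proof of Theorem 3.* Lemma 3, together with $h_1=\sum_iq_i$ and $H(1)=1/\varepsilon$, verifies Definition 1. We have $R(\omega)=\varepsilon-\varphi(1-\cos\omega)$.

We claim that $\varphi$ is concave, and strictly so if $p\ge2$. The function $Q(z)=\sum_iq_i/(z-\alpha_i)$ has exactly $p-1$ zeros $\beta_j$, one between each pair of consecutive $\alpha_i$. They lie in $(0,1)$, and $Q'(\beta_j)<0$. Since $F=(z-1)/(zQ)$, partial fractions give real constants $C_1,C_0,C_{-1}$ with

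$$F(z)=C_1z+C_0+\frac{C_{-1}}z+\sum_j\frac{\rho_j}{z-\beta_j},\qquad
\rho_j=\frac{\beta_j-1}{\beta_jQ'(\beta_j)}>0 .$$

The real part of the first three terms is affine in $y=1-\cos\omega$. For the others,

$$\operatorname{Re}\frac1{e^{i\omega}-\beta}=\frac1{2\beta}\left(\frac{1-\beta^2}{(1-\beta)^2+2\beta y}-1\right)$$

is strictly convex in $y$. This proves the claim.

Since $\varphi(0)=0$ and $\varphi(2)=2/\kappa_+$, the convex hull of the graph of $\varphi$ is the region between that graph and the chord $y/\kappa_+$. Therefore

$$J=\{y\in[0,2]:\ y/\kappa_+\le\varepsilon\le\varphi(y)\}.$$

By concavity and $\varphi(0)<\varepsilon<\varphi(2)$, the solution $y_\varepsilon$ is unique and $\{\varphi\ge\varepsilon\}=[y_\varepsilon,2]$. This gives the stated interval. For $p\ge2$, strict concavity gives $\varphi(\kappa_+\varepsilon)>\varepsilon$, so $y_\varepsilon<\kappa_+\varepsilon$.

Finally, expanding $F(e^{i\omega})$ to second order at $\omega=0$ gives

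$$\varphi'(0)=\frac{M(1)-2M'(1)}{M(1)^2}=\frac1{\kappa_-}.$$

Concavity yields $y_\varepsilon\ge\kappa_-\varepsilon$. The inverse function theorem yields the expansion. ∎

### A.4 Proof of Theorem 4

For $0<s<s_+$, let $P_s$ be the unique solution of $P_s=A_sP_sA_s^\top+bb^\top$. By Eq. (11) and Parseval's identity, $\gamma_0=c^\top P_sc$ and $\gamma_1=c^\top A_sP_sc$. Both are rational functions of $s$.

**Lemma 4.** *The number $s_\theta$ exists for every $\theta>0$, and $\Psi'(s_\theta)>0$ for all but finitely many $\theta$. The limits of $\kappa(\theta)$ at $0$ and $\infty$ are $\kappa_0$ and $\kappa_+$. If $p\ge2$, then $\kappa_0<\kappa_+$.*

*Proof.* For small $s$, Eq. (11) lets us write $1/(F+s)=M_s(z)/(z-z_s)$, where $M_s\to M$ uniformly on the circle as $s\to0$. The function $(1-z_s^2)/|z-z_s|^2$ is a Poisson kernel concentrating at $1$. So $(1-z_s^2)\gamma_0\to M(1)^2$, which means $s\gamma_0\to M(1)/2$.

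Since $|z-1|\le2|z-z_s|$ on the circle, dominated convergence gives

$$2(\gamma_0-\gamma_1)=\frac1{2\pi}\int|M_s|^2\frac{|z-1|^2}{|z-z_s|^2}\,d\omega\ \longrightarrow\ \frac1{2\pi}\int|M|^2d\omega=\sum_{i,j}\frac{q_iq_j}{1-\alpha_i\alpha_j}.$$

Hence $\Psi\to0$ and $(\gamma_0-\gamma_1)/(s\gamma_0)\to\kappa_0$ as $s\to0$.

By Lemma 3, the smooth function $F+s_+$ vanishes on the circle only at $-1$. As $s\to s_+$, Fatou's lemma gives $\gamma_0\to\infty$, while the integrand stays bounded outside any neighborhood of $\omega=\pi$. So $\gamma_1/\gamma_0\to-1$. Hence $\Psi\to\infty$ and $(\gamma_0-\gamma_1)/(s\gamma_0)\to2/s_+=\kappa_+$.

It follows that $s_\theta$ exists and tends to $0$ and to $s_+$ in the two limits. Minimality gives $\Psi'(s_\theta)\ge0$, and the nonconstant rational function $\Psi$ has only finitely many critical values.

Finally, symmetrizing in $i$ and $j$ gives

$$M(1)(\kappa_+-\kappa_0)=\sum_{i,j}\frac{q_iq_j(\alpha_i-\alpha_j)^2}{(1-\alpha_i^2)(1-\alpha_j^2)(1-\alpha_i\alpha_j)},$$

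which is positive for $p\ge2$. ∎

The next lemma is a standard slow–fast argument. We prove it because we need convergence for all time.

**Lemma 5.** *Consider the map*

$$u^+=u+\varepsilon G(u,\zeta,\varepsilon),\qquad \zeta^+=Z(u,\zeta,\varepsilon),$$

*with $u$ scalar and $G,Z$ smooth near $[u_0,u_1]\times\{0\}\times\{0\}$. Assume that $Z(u,0,0)=0$ and that $D_u=\partial_\zeta Z(u,0,0)$ has spectral radius below one, for all $u$. Assume that $G_0(u)=G(u,0,0)$ satisfies $G_0(u_0)=0$, $G_0'(u_0)<0$, and $G_0<0$ on $(u_0,u_1]$.*

*Then there is a neighborhood $U$ of $(u_1,0)$ such that, for all small $\varepsilon>0$, every orbit starting in $U$ stays in the domain and converges at linear rate to a fixed point $(u_0,0)+O(\varepsilon)$.*

*Proof.* The norms $|\zeta|_u^2=\sum_{k\ge0}\|D_u^k\zeta\|^2$ depend smoothly on $u$ and make the $D_u$ uniform strict contractions.

The Jacobian of $(G,Z-\zeta)$ with respect to $(u,\zeta)$ at $(u_0,0,0)$ is block triangular and invertible. The implicit function theorem gives a fixed point $(u_\varepsilon,\zeta_\varepsilon)=(u_0,0)+O(\varepsilon)$.

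Put $d_1=|u-u_\varepsilon|$ and $d_2=|\zeta-\zeta_\varepsilon|_{u_0}$. Note that $\partial_uZ(u,\zeta_\varepsilon,\varepsilon)=O(\varepsilon)$. On a fixed neighborhood of $(u_0,0)$, the mean value inequality therefore gives constants $\rho,C>0$ and $\vartheta<1$ with

$$d_1^+\le(1-2\rho\varepsilon)d_1+C\varepsilon d_2,\qquad d_2^+\le\vartheta d_2+C\varepsilon d_1 .$$

For small $\varepsilon$, the quantity $d_1+(\rho/C)d_2$ contracts by the factor $1-\rho\varepsilon$. So the fixed point attracts, at linear rate, a box $\{|u-u_0|\le2\delta,\ |\zeta|_u\le\delta\}$ with $\delta$ independent of $\varepsilon$.

Decrease $\delta$ so that $G_0<0$ on $[u_0+\delta,u_1+\delta]$. Then choose $\delta'\le\delta$ so small that on the tube

$$\{u_0+\delta\le u\le u_1+\delta,\ |\zeta|_u\le\delta'\}$$

we have $G(u,\zeta,0)<0$ and $|Z(u,\zeta,0)|_u\le\vartheta'\delta'$ for some $\vartheta'<1$. For small $\varepsilon$, a step from the tube gives $|\zeta^+|_{u^+}\le\vartheta'\delta'+O(\varepsilon)\le\delta'$. It lowers $u$ by an amount between two fixed positive multiples of $\varepsilon$. Every orbit in the tube thus reaches the box. Take $U=\{|u-u_1|<\delta,\ |\zeta|_u<\delta'\}$. ∎

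*Proof of Theorem 4.*

*Step 1: the limit $d\to\infty$.* The batch mean is $e+\sigma\xi_t$, where $\sigma^2=1/B=\varepsilon/\theta$ and the $\xi_t\sim\mathcal N(0,I_d/d)$ are independent. With $r_t=\|w_t\|$,

$$g_t=-\frac{e+\sigma\xi_t}{r_t}+\frac{\langle e+\sigma\xi_t,w_t\rangle}{r_t^3}\,w_t .$$

For fixed $t$, the three quantities in the theorem are functions of the Gram matrix of $e,\xi_0,\dots,\xi_t$. They are continuous wherever no iterate vanishes. This Gram matrix tends to the identity in probability. It suffices to study the run in which $e,\xi_0,\xi_1,\dots$ are exactly orthonormal, and to check that its iterates are nonzero.

In that run $\langle\xi_t,w_t\rangle=0$. Put $m_t=\langle w_t,e\rangle$ and $s_t=\varepsilon+m_t/r_t^3$. Then

$$X_{t+1}=A_{s_t}X_t+b\,(e+\sigma\xi_t)^\top/r_t .$$

Let $x_t=X_te$ and $\varepsilon S_t=X_tX_t^\top-x_tx_t^\top$. Then $m_t=c^\top x_t$ and $r_t^2=m_t^2+\varepsilon c^\top S_tc$, and we obtain the closed system

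$$x_{t+1}=A_0x_t-\varepsilon b\Big(m_t-\frac{c^\top S_tc}{r_t^3}\Big),\qquad
S_{t+1}=A_{s_t}S_tA_{s_t}^\top+\frac{bb^\top}{\theta r_t^2}, \tag{12}$$

with $x_0=r_0a$ and $S_0=0$. We also have

$$\|\tilde g_t\|^2=1+\sigma^2-\frac{m_t^2}{r_t^2},\qquad
\langle w_{t+1},w_t\rangle=m_{t+1}m_t+\varepsilon c^\top A_{s_t}S_tc . \tag{13}$$

*Step 2: convergence.* Let $l^\top A_0=l^\top$ and $l^\top a=1$. The residue of $1/F$ at $1$ shows that $l^\top b=M(1)$. Use the coordinates

$$u=l^\top x,\qquad \zeta=\Big(x-ua,\ \ S-\frac{P_{1/u^2}}{\theta u^2}\Big),$$

on the region where $m>0$, $r^2>0$ and $u>s_+^{-1/2}$. Eq. (12) then has the form of Lemma 5.

At $\varepsilon=0$ we have $r=m$ and $s=1/m^2$, and all points with $\zeta=0$ are fixed. The derivative $D_u$ is block triangular. Its diagonal blocks are the restriction of $A_0$ to $\ker l^\top$, with eigenvalues $\alpha_i$, and the map $S\mapsto A_sSA_s^\top$ with $s=1/u^2$. By Lemma 3 its spectral radius is below one. Moreover

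$$G_0(u)=-M(1)\,u\Big(1-\frac{\Psi(1/u^2)}{\theta}\Big).$$

Take $u_0=s_\theta^{-1/2}$ and $u_1=r_0$. Minimality of $s_\theta$ gives $G_0<0$ on $(u_0,u_1]$. Lemma 4 gives $G_0'(u_0)<0$ for all but finitely many $\theta$. So Lemma 5 applies.

At $\varepsilon=0$, the orbit of $(x_0,S_0)$ has $x_t=r_0a$ and $\zeta_t\to0$. It enters $U$ after finitely many steps. By continuity the same holds for small $\varepsilon$, with $m_t>0$ along the way. Lemma 5 now shows that no iterate vanishes and that Eq. (12) converges at linear rate to a fixed point with $s=s_\theta+O(\varepsilon)$. By Eq. (13), $r_t$, $\|\tilde g_t\|$ and $\cos\Delta_t$ converge at linear rate as well. The first two limits are positive.

*Step 3: the limiting angle.* At the fixed point, Eq. (12) gives $c^\top Sc=mr^3$ and $S=P_s/(\theta r^2)$. The first identity implies

$$smr=\frac{\varepsilon mr^3+m^2}{r^2}=1 .$$

Therefore, by Eq. (13),

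$$1-\cos\Delta_\infty=\frac{\varepsilon\,c^\top(I-A_s)Sc}{r^2}
=\varepsilon\,mr\Big(1-\frac{\gamma_1(s)}{\gamma_0(s)}\Big)
=\varepsilon\,\frac{\gamma_0(s)-\gamma_1(s)}{s\,\gamma_0(s)} .$$

This is positive and equals $\varepsilon(\kappa(\theta)+O(\varepsilon))$. In particular $0<\Delta_\infty<\pi$, so $\Delta_t$ also converges at linear rate. The remaining claims are in Lemma 4. ∎
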